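# Tropical Rank Characterizes Policy Learning with Potential-Based Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which families of critics allow a reinforcement learning agent with potential-based advice to earn as much as a (possibly stochastic) optimal policy. The only assumption is that the family contains the Q-function of that policy in the shaped environment. We show that sublinear regret is possible if and only if two dimensions of the family are finite at every scale: its tropical rank, and a sequential fat-shattering dimension. For every finite family, the tropical rank alone determines the minimax regret, up to logarithmic factors. The algorithm rests on a fixed-point argument, which produces a potential under which every action tests a fixed fraction of the candidate critics. Finally, we evaluate the two dimensions in examples. For linear critics with $k$ features, the minimax regret after $T$ steps is $T^{(k+2)/(k+4)}$, up to logarithmic factors.

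## I. Introduction

A reinforcement learning (RL) agent has to find good behavior in an environment whose dynamics it does not know. In a large environment this requires prior knowledge. One way to supply it is potential-based reward shaping (PBRS), which adds a difference of state potentials to the reward [1]. Potential-based advice (PBA) lets the potential $\phi$ depend on the action too [2]. Advice subtracts $\phi$ from every Q-function, so a critic needs to represent only what the advice has left out.

Xiao et al. [3] combined PBA with an actor-critic in order to learn stochastic policies. Their main theorem assumes a linear critic, and bounds the policy gradient at a limit point by the error of that critic. Even an exact critic then yields only a stationary point, and no rate is given. They ask for sharper guarantees, and for a treatment of the average reward.

Behind their theorem is a more basic question. *Suppose that the critic can represent the shaped Q-function of an optimal policy. For which critic families does this suffice to learn, and how fast?* Such realizability is known to suffice for state aggregation [6], and to leave linear critics exponentially hard [7], [8]. To our knowledge, no combinatorial criterion that covers all families was known.

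We give such a criterion. The *width* $d_\epsilon$ of a family $\mathcal F$ is the largest number of actions that can be advised so that each one is best, by a margin $\epsilon$, for some member of $\mathcal F$. It is a scale-sensitive tropical rank. The *depth* $\ell_\epsilon\le\log_2|\mathcal F|$ is a dimension of the kind that governs online regression. Our results are as follows.

- We prove that, up to constants and powers of $\log T$, the minimax regret of every bounded family lies between
$$\inf_{\epsilon>0}\Big\{\epsilon T+\sqrt{\max(d_\epsilon-1,\ell_\epsilon)\,T}\Big\}\quad\text{and}\quad\inf_{\epsilon>0}\Big\{\epsilon T+\sqrt{d_\epsilon\ell_\epsilon T}\Big\}.$$
The upper bound needs no Bellman completeness, mixing, coverage or simulator. It does not depend on the number of states or actions.
- We deduce that a family is learnable exactly when its width and depth are finite at every scale. The same criterion holds under the usual $Q^*$-realizability.
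- We determine the minimax rates for linear and max-plus critics.

Section II discusses earlier work, and Section III sets up the problem. Section IV proves the lower bounds. Section V gives the algorithm and the main theorems. Section VI contains examples, and Section VII concludes.

## II. Related Work

The guarantees for shaping in [1], [2] say that optimal policies can be recovered. A scheme that tolerates arbitrary advice by gradually removing it was proposed in [4]. These works do not quantify the cost of learning with an approximate critic.

In deterministic episodic systems, realizability and bounded eluder dimension suffice [5]. General results for stochastic systems use conditions that involve the dynamics, such as low Bellman rank [9] or Bellman completeness [10]. The planner of [11] competes with any deterministic policy whose state values are linear, using a simulator and few actions. The decision-estimation coefficient [12] gives general upper and lower bounds in terms of a class of models. Square-root regret for Markov games with an unobserved opponent, where the learner also has only a one-sided Bellman inequality, was obtained in [13].

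Learnability of stochastic bandits is characterized by a fractional covering number [14], [15]. Proposition 4(ii) bounds that number, for every choice of advice, by twice the width. Tropical rank was studied in [16], and linked to nonlinear eigenvalue problems in [17]. Max-plus critics were used for offline RL in [18].

Our proofs borrow several ideas. The use of Brouwer's theorem to find a balanced query point follows work on contraction maps [19]. We use version spaces as in online learning [20]–[22], a condition similar to the irreducibility of [23], and sleeping experts [24]. The search for the optimal gain resembles posted-price search [25]. Our hard instances store the last action in the state, as in [8], and use the bandit argument of [26].

## III. Preliminaries

### A. Reinforcement Learning

We consider Markov decision processes (MDPs) $(S,A,\mathbb T,\rho_0,R)$ in which $S$ and $A$ are finite, of any size. Rewards $r_t$ are random, with mean $R(s_t,a_t)$ and $|r_t|\le B$. Throughout, $B\ge32$ and $T\ge2$. The agent follows a single trajectory for $T$ steps.

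A stationary, possibly stochastic, policy $\mu$ has *gain* $g$ and *Q-function* $Q^\mu$ if, for all $s,a$,
$$Q^\mu(s,a)+g=R(s,a)+\mathbb E_{s'\sim\mathbb T(\cdot|s,a),\,a'\sim\mu(\cdot|s')}\big[Q^\mu(s',a')\big].\tag{1}$$
It is *optimal* if no policy has a larger long-run average reward.

Discounted problems are included. Restart from $\rho_0$ with probability $1-\gamma$ after each step. The discounted Q-function of $\mu$, plus any constant, then solves (1) with $g=(1-\gamma)J(\mu)$, where $J(\mu)$ is the discounted return.

We write $[m]=\{1,\dots,m\}$ and $\operatorname{osc}(h)=\max h-\min h$. The letter $C$ denotes absolute constants.

### B. PBA and Critic Families

Look-ahead PBA adds $\phi(s_{t+1},a_{t+1})-\phi(s_t,a_t)$ to the reward, which changes $Q^\mu$ into $Q^\mu-\phi$. A *critic family* is a nonempty set $\mathcal F\subseteq[0,1]^X$, where $X$ is any set of features.

An *instance* consists of an MDP, advice $\phi:S\times A\to[-B,B]$, and a feature map $\chi:S\times A\to X$. The agent knows $\mathcal F,S,A,\phi,\chi,B$ and $T$. For $f:X\to\mathbb R$, put
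$$Q_f(s,a)=\phi(s,a)+f(\chi(s,a)),\qquad V_f(s)=\max_aQ_f(s,a).$$

An instance is *realizable* if $Q_f$ solves (1) for some $f\in\mathcal F$ and some optimal policy $\mu$. The minimax regret is
$$\mathfrak R_T(\mathcal F)=\inf_{\text{agents}}\ \sup_{\text{realizable instances}}\Big(Tg-\mathbb E\sum_{t=1}^Tr_t\Big).$$
Define $\mathfrak R_T^*(\mathcal F)\le\mathfrak R_T(\mathcal F)$ by also requiring that $\mu$ be greedy for $Q_f$ at every state. In that case $Q_f$ solves the Bellman optimality equation, which is $Q^*$-realizability.

Our upper bound needs less. Call $(f,g)\in\mathcal F\times\mathbb R$ a *certificate* if
$$Q_f(s,a)+g\le R(s,a)+\mathbb E\big[V_f(s')\mid s,a\big]\quad\text{for all }s,a.\tag{2}$$
Evaluating (2) at a maximizer of $Q_f$ gives $g\le B$. If $(Q^\mu,g)$ solves (1) and $f\in\mathcal F$, then
$$\big(f,\ g-\operatorname{osc}(Q^\mu-Q_f)\big)\ \text{ is a certificate.}\tag{3}$$
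To see this, write $Q^\mu=Q_f+e$ in (1), and use $Q^\mu(s',a')\le V_f(s')+\max e$.

### C. Width and Depth

**Definition 1.** An *$m$-ary advice tree of depth $L$* assigns features $x_{u,1},\dots,x_{u,m}$ and real numbers $c_{u,1},\dots,c_{u,m}$ to each word $u$ over $[m]$ of length less than $L$. A class of real functions *$\epsilon$-shatters* the tree if, for each $\sigma\in[m]^L$, it contains a function $f_\sigma$ such that
$$f_\sigma(x_{u,\sigma_l})+c_{u,\sigma_l}\ \ge\ f_\sigma(x_{u,j})+c_{u,j}+\epsilon$$
whenever $l\le L$, $u=(\sigma_1,\dots,\sigma_{l-1})$ and $j\ne\sigma_l$.

The *width* $d_\epsilon$ is the supremum of the $m$ for which an $m$-ary tree of depth one is $\epsilon$-shattered. The *depth* $\ell_\epsilon$ is the supremum of the depths of $\epsilon$-shattered binary trees.

As $\epsilon\downarrow0$, the width increases to the tropical rank of the matrix $[f(x)]$, that is, the largest size of a square submatrix with a unique optimal assignment [16], [17]. The depth is the sequential fat-shattering dimension [21] of the differences $(x,x')\mapsto f(x)-f(x')$, up to the convention for the scale. The proofs use only Definition 1.

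Suppose that the leaves of $f$ and $f'$ separate at a node, where they select the features $x$ and $x'$. Adding their two inequalities gives
$$f(x)+f'(x')-f(x')-f'(x)\ge2\epsilon.\tag{4}$$
Hence functions at distinct leaves are at least $\epsilon$ apart in the supremum norm, and $\ell_\epsilon\le\log_2|\mathcal F|$. Also, $d_\epsilon\ge2$ if and only if $\ell_\epsilon\ge1$.

## IV. Limits of PBA for Policy Learning

We first turn an advice tree into a sequence of bandit problems. A direct embedding fails, because the values of wrong actions may reveal the right one. We hide these values by charging a known fee for switching actions, and we include the fee in the advice.

**Proposition 1.** *If $\mathcal F$ $\epsilon$-shatters an $m$-ary tree of depth $L$, with $m\ge2$ and $L\ge1$, then*
$$\mathfrak R_T(\mathcal F)\ge\tfrac1{100}\min\{\epsilon T,\ B\sqrt{mLT}\}.$$

*Proof.* Shattering gives $c_{u,j}-c_{u,i}\le1-\epsilon$ for $i\ne j$. So $\epsilon\le1$, and we may shift the numbers at each node into $[0,1]$. We may also truncate the tree so that $L\le T$, since this does not change the minimum in the claim.

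For a leaf $\tau$ below a node $u$ of length $l-1$, let
$$G_\tau(u,j)=f_\tau(x_{u,\tau_l})+c_{u,\tau_l}-f_\tau(x_{u,j})-c_{u,j}.$$
This is zero for $j=\tau_l$, and lies in $[\epsilon,2]$ otherwise. Choose positive integers $n_1,\dots,n_L\le2T/L$ with sum $T$, and set
$$\Delta=\min\Big\{\epsilon,\ \frac B8\sqrt{\frac{mL}{2T}}\Big\}.$$

*What the agent knows.* A state is a triple $s=(u,t,i)$. Here $u$ is a node of length $l-1$, the clock is $t\in[n_l]$, and $i\in[m]$ is the previous arm. The initial state is $(\emptyset,1,1)$.

An action is a word $\tau\in[m]^L$. At node $u$, its first $l-1$ letters are overwritten by $u$, and we say that it pulls arm $\tau_l$. Its fee is
$$\kappa(s,\tau)=\begin{cases}0,&t=1\text{ or }\tau_l=i,\\ G_\tau(u,i)-\Delta,&\text{otherwise.}\end{cases}$$
Thus $0\le\kappa\le2$. Put $\chi(s,\tau)=x_{u,\tau_l}$ and $\phi(s,\tau)=c_{u,\tau_l}-\kappa(s,\tau)$.

*What is hidden.* Fix a leaf $\sigma$. If $u$ is a prefix of $\sigma$, the policy $\mu$ plays $\sigma$, and action $\tau$ leads to

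- the state $(u,t+1,\tau_l)$, if $t<n_l$;
- the state $(u\sigma_l,1,1)$, if $t=n_l$ and $l<L$;
- the initial state, if $t=n_l$ and $l=L$.

At all other nodes, every action leads to the initial state and $\mu$ is greedy for $Q:=Q_{f_\sigma}$.

Let $V(s)=Q(s,\mu(s))$, and define $R(s,\tau)=Q(s,\tau)-V(s')$, where $s'$ is the next state. Then (1) holds with $g=0$. Since $|Q|\le2$, we have $|R|\le4$. Rewards take the values $\pm B$, with mean $R$.

We now compute $R$ along the path of $\sigma$. Write $z_j=f_\sigma(x_{u,j})+c_{u,j}$ and $Y_l=z_{\sigma_l}$, and put $Y_{L+1}=Y_1$. Then $V(u,1,i)=Y_l$, while $V(u,t,i)=z_i+\Delta\mathbf 1[i\ne\sigma_l]$ for $t\ge2$. Therefore
$$R(s,\tau)=\begin{cases}-\kappa(s,\tau)-\Delta\mathbf 1[\tau_l\ne\sigma_l],&t<n_l,\\ -\kappa(s,\tau)-G_\sigma(u,\tau_l)+Y_l-Y_{l+1},&t=n_l.\end{cases}\tag{5}$$
Every trajectory reaches the initial state and then repeats a cycle of $T$ steps. Over a cycle, the terms $Y_l-Y_{l+1}$ cancel. So the mean rewards sum to at most $-\Delta$ times the number of wrong pulls. In particular $\mu$ is optimal, and the instance is realizable.

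*Information carried between stages.* Draw $\sigma$ uniformly. By conditioning on its random seed, we may take the agent to be deterministic. For two laws on $\{\pm B\}$ with means $a,b\in[-5,5]$, comparison with the $\chi^2$-divergence gives
$$\mathrm{KL}\le\frac{(a-b)^2}{B^2-b^2}\le\frac{2(a-b)^2}{B^2}.\tag{6}$$

Let $H_l$ be the history at the start of stage $l$, and let $I_l=I(\sigma_{\ge l};H_l)$ be the mutual information. Then $I_1=0$. For $l<L$, the history $H_{l+1}$ is equivalent to $H_l$, $\sigma_l$ and the rewards of stage $l$.

By (5), given $(H_l,\sigma_l)$, only the last of these rewards carries information about $\sigma_{>l}$. Comparing it with a fair sign in (6) bounds this information by $16/B^2$. Since $\sigma_l$ and $\sigma_{>l}$ are independent, the chain rule gives
$$I_{l+1}\le I(\sigma_{>l};H_l\mid\sigma_l)+\frac{16}{B^2}=I_l-I(\sigma_l;H_l)+\frac{16}{B^2}.$$
Summing, and using $I_L=I(\sigma_L;H_L)$, we obtain
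$$\sum_{l=1}^L I(\sigma_l;H_l)\le16L/B^2.\tag{7}$$

*A single stage.* Fix $H_l$. Let $\mathbb P_j$ be the law of the first $n_l-1$ rewards of the stage when $\sigma_l=j$. Let $\mathbb P_0$ be their law when every mean is $-\kappa-\Delta$. These rewards determine the number $N_j$ of pulls of arm $j$ in the stage.

By (6), $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le2\Delta^2\mathbb E_0[N_j]/B^2$. The inequalities of Pinsker and Jensen give
$$\frac1m\sum_j\frac{\mathbb E_j[N_j]}{n_l}\le\frac1m+\frac\Delta B\sqrt{\frac{n_l}m}\le\frac58.$$
The law of $(H_l,\sigma_l)$ is within total variation distance $\sqrt{I(\sigma_l;H_l)/2}$ of the product of its marginals. By (7) and Cauchy–Schwarz, the expected number of correct pulls is therefore at most
$$\frac{5T}8+\frac{2T}L\sum_l\sqrt{I(\sigma_l;H_l)/2}\ \le\ \frac{5T}8+\frac{2\sqrt8\,T}B\ \le\ \frac{7T}8.$$
For some $\sigma$ the regret is at least $\Delta T/8$, which proves the claim. ∎

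The policy $\mu$ above need not be greedy at states that it never visits. When either dimension is infinite, we can arrange that it is.

**Proposition 2.** *If $d_\epsilon=\infty$ or $\ell_\epsilon=\infty$, then $\mathfrak R^*_T(\mathcal F)\ge\epsilon T/8$ for all $T$.*

*Proof.* If $\ell_\epsilon=\infty$, use the preceding construction with $m=2$ and $L=T$. Then $\Delta=\epsilon$. Every stage has length one, so there are no fees and $\mu$ is greedy.

If $d_\epsilon=\infty$, take $L=1$ and write $G(i,k)=G_k(\emptyset,i)$. Color each pair $i<k$ by
$$\big(\lfloor G(i,k)/\epsilon\rfloor,\ \lfloor G(k,i)/\epsilon\rfloor\big).$$
The number of colors depends only on $\epsilon$. By Ramsey's theorem, a sufficiently wide tree has $T$ arms whose pairs all share a color. Keep these arms, so that again $\Delta=\epsilon$.

Let $i,j,k$ be distinct arms. At least one of $(i,j)$ and $(j,k)$ is ordered in the same way as $(i,k)$, and its $G$-value exceeds $G(i,k)-\epsilon$. The other $G$-value is at least $\epsilon$. Hence
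$$G(i,k)\le G(i,j)+G(j,k).$$

Now let $\sigma=k$, and let $s$ have previous arm $i$ and clock $t\ge2$. Then
$$V(s)-Q(s,j)=\kappa(s,j)+G(j,k)-\kappa(s,k).$$
This is nonnegative if $i=k$, zero if $j=k$, and equal to $\Delta$ if $j=i\ne k$. For distinct $i,j,k$, it is nonnegative by the triangle inequality above. There are no fees at $t=1$, so $\mu$ is greedy everywhere. ∎

**Remark 1.** The case $L=1$ of Proposition 1 also holds for every fixed discount factor $\gamma\in[1/2,1)$. Drop the clock, keep a separate initial state with no fees, and divide all fees by $\gamma$. Give arm $j$ the mean reward $-\kappa-\Delta\mathbf 1[j\ne\sigma]\in[-5,0]$. Always pulling $\sigma$ is optimal, and its discounted Q-function is $-\kappa-G_\sigma(\emptyset,j)=Q_{f_\sigma}-Y_1$. Restarts carry no information, so the single-stage argument applies unchanged.

## V. Balanced Potentials for Policy Learning

We now show that wide trees and deep trees are the only obstacles to learning.

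The agent can restrict $\mathcal F$ to the features that occur in its instance. This does not increase either dimension, so we take $X$ to be finite. Fix $x_0\in X$, and replace each $f$ by $f-f(x_0)$. This changes neither shattering nor (2). From now on, $f(x_0)=0$ and $|f|\le1$.

### A. Balanced Potentials

For $h,v:X\to\mathbb R$, define
$$\operatorname{gap}_v(h,x)=\max_{y\in X}\big(h(y)-v(y)\big)-\big(h(x)-v(x)\big).$$
Our agent will act greedily for some $Q_v$, and apply PBRS with the potential $V_v$. The next result shows that the shaped reward tests every candidate whose gap is small.

**Proposition 3.** *Let $(f,g)$ be a certificate, and let $a$ maximize $Q_v(s,\cdot)$. Then*
$$R(s,a)+\mathbb E[V_v(s')\mid s,a]-V_v(s)\ \ge\ g-\operatorname{gap}_v(f,\chi(s,a)).$$

*Proof.* Put $c=\max(f-v)$, so that $V_v\ge V_f-c$. By (2), the left side is at least $Q_f(s,a)+g-c-Q_v(s,a)$. This equals the right side. ∎

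The agent cannot control which features it will be offered. It therefore needs a single $v$ under which every feature tests many candidates. Part (iii) below is the central step of the paper.

**Proposition 4.** *Let $\mathcal H\subseteq[-1,1]^X$ have width at most $d$ at scale $\alpha$, and put $q=1/(2d)$. Let $p$ be a finitely supported distribution on $\mathcal H$.*

*(i) For every $v$, some $x$ satisfies $p\{h:\operatorname{gap}_v(h,x)\le\alpha\}\ge q$.*

*(ii) For every $v$, there is a distribution $\nu_v$ on $X$ such that $\nu_v\{x:\operatorname{gap}_v(h,x)\le\alpha\}\ge q$ for all $h\in\mathcal H$.*

*(iii) For some $v\in[-1,1]^X$, every $x$ satisfies $p\{h:\operatorname{gap}_v(h,x)\le\alpha\}\ge q$.*

We call a function $v$ as in (iii) *balanced* for $p$ at scale $\alpha$.

*Proof.* (i) For each $h$ in the support of $p$, choose a maximizer $x_h$ of $h-v$. Write $h\sim h'$ if $\operatorname{gap}_v(h',x_h)\le\alpha$ or $\operatorname{gap}_v(h,x_{h'})\le\alpha$. This relation is reflexive and symmetric.

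Pairwise unrelated functions $\alpha$-shatter the tree of depth one with features $x_h$ and numbers $-v(x_h)$. So there are at most $d$ of them. For any reflexive symmetric relation with this property, the Motzkin–Straus theorem [27] states that $\sum_{h\sim h'}p(h)p(h')\ge1/d$, where the sum is over ordered pairs. Thus
$$\frac1d\le2\sum_hp(h)\,p\{h':\operatorname{gap}_v(h',x_h)\le\alpha\},$$
and some $x_h$ has the required property.

(ii) Only finitely many sets $\{x:\operatorname{gap}_v(h,x)\le\alpha\}$ occur. Part (i) holds for every $p$, so the claim follows from the minimax theorem for finite games.

(iii) Let $E$ range over the subsets of the support with $p(E)\ge q$, and define
$$\Gamma_v(x)=\min_E\max_{h\in E}\operatorname{gap}_v(h,x).$$
We need a $v$ with $\Gamma_v\le\alpha$ everywhere. Consider the continuous map
$$(\Psi v)(x)=v(x)-\Gamma_v(x)=\max_E\min_{h\in E}\big(h(x)-\max(h-v)\big).$$
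Every $h$ has oscillation at most $2$, so the last expression gives $\operatorname{osc}(\Psi v)\le2$. Hence $v\mapsto\Psi v-(\Psi v)(x_0)$ maps the compact convex set
$$\{v:\ v(x_0)=0,\ \operatorname{osc}(v)\le2\}$$
into itself. By Brouwer's theorem it has a fixed point $v$, and for this $v$ the function $\Gamma_v$ is constant. By (i), the constant is at most $\alpha$. Finally, shift $v$ into $[-1,1]^X$, which leaves all gaps unchanged. ∎

### B. A Finite Pool of Critics

To remove any dependence on $|\mathcal F|$, we place weights on subfamilies. Fix $\epsilon\ge1/T$, and write $d=d_\epsilon$ and $\ell=\ell_\epsilon$. Until Theorem 1, assume that $\ell\ge1$ and $T\ge d\Lambda$, where $\Lambda=13\ell\log T$. Depth always refers to scale $\epsilon$.

For a nonempty $\mathcal G\subseteq\mathcal F$ and a feature $x$, the sets
$$\mathcal G_{x,j}=\{f\in\mathcal G:\lfloor f(x)/\epsilon\rfloor=j\}$$
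split $\mathcal G$ into at most $4T$ nonempty parts. A part is a *child of $\mathcal G$ at $x$* if its depth is smaller than that of $\mathcal G$.

**Proposition 5.** *Each nonempty $\mathcal G\subseteq\mathcal F$ has a predictor $h_{\mathcal G}\in[-1,1]^X$ with the following property. If $f\in\mathcal G$ and $|f(x)-h_{\mathcal G}(x)|>2\epsilon$, then $f$ lies in a child of $\mathcal G$ at $x$.*

*Proof.* Suppose that $\mathcal G_{x,j}$ and $\mathcal G_{x,j'}$ both have the depth of $\mathcal G$, and that $j'\ge j+3$. Join their trees under a root with features $(x,x_0)$ and numbers $(0,(j+2)\epsilon)$. Then $\mathcal G$ shatters a deeper tree, which is impossible.

So the values at $x$ of all parts of full depth lie in one interval of length $3\epsilon$. Let $h_{\mathcal G}(x)$ be its midpoint, clipped to $[-1,1]$. If no part has full depth, let $h_{\mathcal G}(x)=0$. ∎

Predictors need not belong to $\mathcal F$, so we must control their width. Call $\mathcal G$ *faithful* if, on every set of at most $d+1$ features, some member of $\mathcal G$ is within $2\epsilon$ of $h_{\mathcal G}$. Then
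$$\text{the predictors of faithful subfamilies have width at most }d\text{ at scale }5\epsilon.\tag{8}$$
Indeed, suppose that $d+1$ of them shatter a tree of depth one with margin $5\epsilon$. Replacing each by a nearby member of $\mathcal F$ leaves a margin of $\epsilon$, contrary to the definition of $d$.

An *entry* is a pair $(\mathcal G,w)$ with weight $w>0$. Put $\theta=T^{-9}$. The procedure $\mathrm{Refine}(\mathcal G,w)$ returns the entry itself if $\mathcal G$ is faithful. Otherwise it chooses at most $d+1$ features on which faithfulness fails. It then returns all entries of $\mathrm{Refine}(\mathcal G',\theta w)$, for all children $\mathcal G'$ at these features.

The recursion ends because the depth decreases. It does not increase the total weight, since $4T(d+1)\theta\le1$. By Proposition 5, each $f\in\mathcal G$ belongs to some returned entry. Each factor $\theta$ in the weight of that entry comes with a decrease in depth.

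### C. The Algorithm

Set
$$n=\big\lceil\sqrt{T/(d\Lambda)}\big\rceil,\qquad\eta=\frac1{16dn},\qquad N=\lceil6d\log T\rceil,\qquad D=300B\sqrt{d\Lambda T}.$$
The following procedure tries to earn a given average reward $b$.

---

**Algorithm BAL-PBA: PBA with balanced potentials**

**Input:** a target $b\in[-3B,B]$.

**Initialization:** the pool of entries is $\mathrm{Refine}(\mathcal F,1)$.

**Repeat** the following block until stopped.

1. Let $p$ be the distribution on predictors given by the normalized weights. Choose $v$ balanced for $p$ at scale $5\epsilon$, using (8). During this block, call an entry *awake at $x$* if $\operatorname{gap}_v(h_{\mathcal G},x)\le5\epsilon$.
2. Draw $N$ independent *probes* from the distribution $\nu_v$ of Proposition 4(ii), applied to $\mathcal F$ at scale $\epsilon$. This uses no interaction with the environment.
3. For $n$ steps:
   - Take $a_t\in\arg\max_aQ_v(s_t,a)$, and observe $r_t$ and $s_{t+1}$. Put $x_t=\chi(s_t,a_t)$.
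   - Compute $\xi_t=\big(r_t+V_v(s_{t+1})-V_v(s_t)-b\big)/(8B)$.
   - Let $P_t$ be the fraction of the current total weight that is awake at $x_t$, and put $\lambda_t=\eta\xi_t/P_t$.
   - Divide the weight of each entry awake at $x_t$ by $1-\lambda_t$.
4. Keep all current entries. For each such entry $(\mathcal G,w)$, each probe or visited feature $y$ of this block, and each child $\mathcal G'$ of $\mathcal G$ at $y$, add the entries of $\mathrm{Refine}(\mathcal G',\theta w)$.

---

**Proposition 6.** *Let $(f,g)$ be a certificate, and let $b\le g-10\epsilon$. From any initial state, with probability at least $1-2T^{-2}$, BAL-PBA satisfies*
$$\sum_{t=1}^{\tau}(b-r_t)\le D\qquad\text{for all }\tau\le T.$$

*Proof.* Since $|V_v|\le2B$, we have $|\xi_t|\le1$.

*Balance lasts for a block.* We claim that, for any input $b$,
$$P_t\ge\frac1{4d},\qquad\text{and hence}\qquad|\lambda_t|\le\frac1{4n}.\tag{9}$$
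Let $W$ be the total weight at the start of a block, and suppose that (9) has held so far in the block. Each update changes the weight vector, in the $\ell_1$ norm, by at most $\frac43\eta$ times the current total.

The total therefore stays below $We^{4\eta n/3}\le1.1W$. The weight awake at any fixed $x$ stays above
$$\frac W{2d}-\frac43\eta n\cdot1.1W\ge\frac{0.4W}d.$$
Their ratio exceeds $1/(4d)$, which proves (9) by induction. In particular, all weights stay positive.

*An upper bound on the total weight.* For $|\lambda|\le1/4$, we have $(1-\lambda)^{-1}\le1+\lambda+2\lambda^2$. So each update multiplies the total weight by at most
$$1+\eta\xi_t+2\eta^2/P_t\le\exp(\eta\xi_t+8d\eta^2).$$
Since $n+N\le8T^2$, Step 4 multiplies it by at most $1+4T(n+N)\theta\le1+1/T$. The total weight $W_\tau$ after $\tau\le T$ steps thus satisfies
$$\log W_\tau\le1+\eta\sum_{t\le\tau}\xi_t+8d\eta^2T.\tag{10}$$

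*A lower bound on one weight.* We track an entry that contains $f$, starting with one in the initial pool. Say that its predictor $h$ *errs* at $y$ if $|h(y)-f(y)|>2\epsilon$.

If $h$ errs at a probe or visited feature of a block, Step 4 creates an entry of smaller depth that contains $f$. We then move to that entry. Otherwise we keep the same entry. Errors therefore occur in at most $\ell$ blocks. This count includes an unfinished block, since a predictor of depth zero cannot err. The tracked weight acquires at most $\ell$ factors $\theta$ in all.

Call a probe $y$ *good* if $\operatorname{gap}_v(f,y)\le\epsilon$. A block has no good probe with conditional probability at most $e^{-N/(2d)}\le T^{-3}$. With probability at least $1-T^{-2}$, every block has one.

Call step $t$ *regular* if all of the following hold:

- its block has a good probe $y$;
- the tracked entry is awake at $x_t$;
- $h$ errs neither at $x_t$ nor at any probe of the block.

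Regularity is determined before $r_t$ and $s_{t+1}$ are drawn. At a regular step,
$$(f-v)(x_t)\ge(h-v)(x_t)-2\epsilon\ge(h-v)(y)-7\epsilon\ge(f-v)(y)-9\epsilon.$$
Hence $\operatorname{gap}_v(f,x_t)\le10\epsilon$. By Proposition 3, $\xi_t$ has nonnegative conditional mean.

It follows that the product of $1-\lambda_t$ over regular steps is a nonnegative supermartingale. By Ville's inequality, it stays below $T^2$ with probability at least $1-T^{-2}$.

Assume both events. All other updates of the tracked weight occur in the at most $\ell$ blocks with errors. By (9), together they divide it by at most $e^{\ell/4}$. Therefore
$$\log W_\tau\ge-9\ell\log T-\ell/4-2\log T\ge1-\Lambda.\tag{11}$$

*Conclusion.* Combining (10) and (11) gives
$$-\sum_{t\le\tau}\xi_t\le\frac\Lambda\eta+8d\eta T=16dn\Lambda+\frac T{2n}.$$
The shaping terms telescope within each block, and contribute at most $4B$ per block. Thus
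$$\sum_{t\le\tau}(b-r_t)\le128Bdn\Lambda+\frac{8BT}n+4B.$$
This is at most $D$, because $\sqrt{T/(d\Lambda)}\le n\le2\sqrt{T/(d\Lambda)}$. ∎

### D. Main Results

It remains to find the target without knowing $g$.

**Theorem 1.** *Let $\epsilon>0$, and let $d_\epsilon$ and $\ell_\epsilon$ be finite. There is an agent such that, for every instance and every certificate $(f,g)$,*
$$Tg-\mathbb E\sum_{t=1}^Tr_t\le10\epsilon T+CB\Big(\sqrt{d_\epsilon\ell_\epsilon T\log^3T}+1\Big).$$

*Proof.* We may assume that $\epsilon\ge1/T$. Raising $\epsilon$ to this value adds at most $10$ to the first term, and increases neither dimension.

If $\ell_\epsilon=0$, any $v\in\mathcal F$ has $\operatorname{osc}(f-v)<2\epsilon$, since otherwise $f$ and $v$ would shatter a binary tree of depth one. By Proposition 3, acting greedily for $Q_v$ then has regret at most $2\epsilon T+4B$. If $T<d\Lambda$, the trivial bound $2BT$ suffices. We may therefore use Proposition 6.

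*The search.* The agent keeps numbers $U$ and $\delta$, initially $B$ and $2B$. It starts a fresh run of BAL-PBA from the current state, with target $b=U-\delta$.

- The run *fails* as soon as its deficit $\sum(b-r_t)$ exceeds $D$. The agent then sets $(U,\delta)\leftarrow(b,2\delta)$.
- The run *succeeds* if it lasts $\lceil4D/\delta\rceil$ steps without failing. The agent then halves $\delta$.

This repeats until time $T$. A run with $b\le-B$ cannot fail. Hence $\delta\le2B$ and $U\ge-B$ always, and all targets lie in $[-3B,B]$. Since $\delta$ never exceeds its initial value, there are no more failures than successes.

*The regret of one run.* Put $g'=g-10\epsilon\le B$. There are at most $T$ runs. By Proposition 6, with probability at least $1-2/T$, no run with $b\le g'$ fails. On this event, $U\ge g'$ throughout.

Every run has deficit at most $D+2B\le2D$. So a run of length $\tau$ contributes at most $2D+(g'-b)\tau$ to $\sum_t(g'-r_t)$. This contribution is at most

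- $7D$ for any run, because $g'-b\le\delta$;
- $2D$ for a failed run, because $b>g'$;
- $-2D$ for a successful run with $b\ge g'+\delta$.

*Summing over runs.* Call the remaining successful runs *close*. They have $U\in[g',g'+2\delta)$. Between two successes with the same $\delta$, there is a failure at scale $\delta/2$, which lowers $U$ by $\delta/2$. So each scale has at most four close runs. A success requires $4D/\delta\le T$, which leaves at most $\log_2T$ scales.

Charge each failure to a distinct success. Successes that are not close then contribute at most zero, and close ones at most $9D$ each. Including a possible unfinished run,
$$\sum_t(g'-r_t)\le(36\log_2T+7)D.$$
The complementary event adds at most $2BT\cdot2/T=4B$ to the expectation. ∎

**Theorem 2.** *For every critic family $\mathcal F$ and every $T\ge2$,*
$$\frac1{200}\inf_{\epsilon>0}\Big\{\epsilon T+B\sqrt{\max(d_\epsilon-1,\ell_\epsilon)\,T}\Big\}\ \le\ \mathfrak R_T(\mathcal F)\ \le\ C\inf_{\epsilon>0}\Big\{\epsilon T+B\sqrt{d_\epsilon\ell_\epsilon T\log^3T}\Big\}+CB.$$
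*Moreover, the following are equivalent:*

*(a) $\mathfrak R_T(\mathcal F)=o(T)$;*

*(b) $\mathfrak R^*_T(\mathcal F)=o(T)$;*

*(c) $d_\epsilon$ and $\ell_\epsilon$ are finite for every $\epsilon>0$.*

*Proof.* The upper bound follows from Theorem 1 and (3).

For the lower bound, let $Z$ be the infimum on the left. It is finite, as $\epsilon=2$ shows, and we may assume $Z>0$. At $\epsilon=Z/(2T)$, both terms inside the infimum are at least $Z/2$. Apply Proposition 1 with $(m,L)=(d_\epsilon,1)$ or $(2,\ell_\epsilon)$, according to which dimension attains the maximum. If that dimension is infinite, use a sufficiently large integer in its place. This gives regret at least $Z/200$.

Finally, (c) implies (a) by the upper bound, (a) implies (b) by definition, and (b) implies (c) by Proposition 2. ∎

For a finite family, $d_\epsilon\ell_\epsilon\le2(d_\epsilon-1)\log_2|\mathcal F|$. The minimax regret is then
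$$\inf_{\epsilon>0}\big\{\epsilon T+B\sqrt{(d_\epsilon-1)T}\big\},$$
up to a factor $C\sqrt{\log(2|\mathcal F|)\log^3T}$ and an additive $CB$. By Remark 1, the same is true at every fixed discount factor $\gamma\in[1/2,1)$.

**Remark 2.** Theorem 1 does not require an exact critic. By (3), the same agent competes with every stochastic policy $\mu$ that satisfies (1). The additional loss per step is $\inf_{f\in\mathcal F}\operatorname{osc}(Q^\mu-Q_f)$. The agent need not know this error, and it is not multiplied by any dimension or horizon. Taking $\phi=0$ gives the same guarantee for RL without advice.

**Remark 3.** These results concern the amount of experience needed, and BAL-PBA is not computationally efficient. The lower bounds choose the advice and the feature map, and may use many actions. For $Q^*$-realizability, we prove the upper bound and the learnability criterion, but we do not claim matching rates.

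## VI. Examples

### A. Linear Critics

The convergence analysis of [3] assumes a linear family. Let $X$ be the Euclidean unit ball of $\mathbb R^k$, and let
$$\mathcal F=\big\{x\mapsto\tfrac12(1+\langle\omega,x\rangle):\ \omega\in X\big\}.$$

**Proposition 7.** *The width $d_\epsilon$ equals the largest number of points of $X$ at pairwise distance at least $2\sqrt\epsilon$. For fixed $k$ and $B$,*
$$\mathfrak R_T(\mathcal F)=\Omega\big(T^{\frac{k+2}{k+4}}\big)\qquad\text{and}\qquad\mathfrak R_T(\mathcal F)=O\big(T^{\frac{k+2}{k+4}}\log^2T\big).$$

*Proof.* Given such points $x_j$, take $\omega_j=x_j$ and $c_j=-\|x_j\|^2/4$. Under $\omega_j$, arm $j$ beats arm $i$ by $\|x_i-x_j\|^2/4\ge\epsilon$.

Conversely, for a shattered tree of depth one, (4) gives $\langle\omega_i-\omega_j,x_i-x_j\rangle\ge4\epsilon$. We use Minty's change of variables. Since $\|(a+b)/2\|^2\ge\langle a,b\rangle$, the points $(\omega_j+x_j)/2\in X$ are at pairwise distance at least $2\sqrt\epsilon$.

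The usual volume bounds now give
$$(4\epsilon)^{-k/2}\le d_\epsilon\le(1+\epsilon^{-1/2})^k.$$
By (4), the parameters at distinct leaves of a binary tree are at least $2\epsilon$ apart. Hence $\ell_\epsilon\le k\log_2(1+1/\epsilon)$. Apply Proposition 1 and Theorem 1 with $\epsilon=T^{-2/(k+4)}$. ∎

Thus a critic with a single unknown coefficient already has minimax regret of order $T^{3/5}$, up to logarithms. Taking $\epsilon=1/16$ shows that the regret is linear in $T$ for all $T\le2^k$.

### B. Max-Plus Critics

Fix potentials $\psi_1,\dots,\psi_k:X\to\mathbb R\cup\{-\infty\}$. Let $\mathcal F\subseteq[0,1]^X$ consist of functions
$$f_\omega(x)=\max_{i\le k}\big(\omega_i+\psi_i(x)\big),\qquad\omega\in[0,1]^k.$$
Suppose that the same index attains the maximum in $f(x)$ and in $f'(x')$. Then $f(x)+f'(x')\le f(x')+f'(x)$, which is incompatible with (4). Hence $d_\epsilon\le k$. Rounding $\omega$ to a grid gives $\ell_\epsilon\le k\log_2(1+1/\epsilon)$. Theorem 1 with $\epsilon=1/T$ yields
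$$\mathfrak R_T(\mathcal F)\le CBk\sqrt T\log^2T.$$

This is sharp up to logarithms when $T$ is large. Let $k=2m\ge4$ and $X=[k]$. The family $[0,1]^X$ has the above form, with $\psi_i$ equal to $0$ at $i$ and $-\infty$ elsewhere.

Build an $m$-ary tree of depth $m$ with all numbers $c_{u,j}=0$. Each node offers $m$ features that have not been selected earlier on its path. Let $f_\sigma$ equal $1-(l-1)/m$ at the $l$-th selected feature, and $0$ elsewhere. The tree is $(1/m)$-shattered. Proposition 1 gives regret at least $Bk\sqrt T/200$ once $T\ge B^2k^4$.

In particular, the product $d_\epsilon\ell_\epsilon$ in Theorem 2 cannot be replaced by a sum.

### C. Neither Dimension Controls the Other

The indicators of single points of $\mathbb N$ have infinite width at scale $1$. Their depth is at most one at every scale, because one side of any binary node admits at most one indicator.

Nondecreasing functions from $[0,1]$ to $[0,1]$ behave in the opposite way. If the features at a node are listed in increasing order, shattering forces $c_j\ge c_{j+1}+\epsilon$. So the width is at most $1+1/\epsilon$. Binary search among threshold functions, comparing each query point with $0$, gives infinite depth at scale $1/2$.

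By Theorem 2, neither family is learnable.

## VII. Conclusion

We characterized the critic families for which realizability suffices to learn with potential-based advice. Beyond the dimension needed for online regression, the only requirement is finite tropical rank at every scale. For finite families, this rank determines the minimax regret up to logarithms.

Three questions remain open. One is to close the gap between $\max(d_\epsilon,\ell_\epsilon)$ and $d_\epsilon\ell_\epsilon$ for each individual family. Another is to find the corresponding criterion when the number of actions is bounded. The third is to compute balanced potentials efficiently for structured families.
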